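# Recurrent neural chemical reaction networks with one executive species approximate arbitrary dynamics

Claude

*Autonomous unpublished manuscript*

**Keywords**: Chemical Reaction Networks; Artificial Neural Networks; Dynamical Systems; Star Networks

**Abstract**: A recurrent neural chemical reaction network (RNCRN) imitates a dynamical system by assigning one executive species to each of its variables. We ask whether the number of executive species limits the dynamics that such a network can display, and prove that it does not. One executive species, coupled to chemical perceptrons that do not interact with each other, can follow a variable of any target system of any dimension. It does so in real time and at full amplitude, and it carries the remaining variables in small ripples of different frequencies. Trapping regions and hyperbolic orbits of the target are inherited for all time. For quadratic targets, the number of perceptrons is linear in the size of the target and independent of the accuracy. In particular, every deep RNCRN can be imitated by a single-layer one with a single executive species, at a constant-factor cost in size. We also show that both positive and negative feedback are necessary.

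## 1 Introduction

Dack, Qureshi, Ouldridge and Plesa [1] introduced *recurrent neural chemical reaction networks* (RNCRNs) as a modular way to build chemical systems with prescribed dynamics. An RNCRN has *executive* species, which display the desired behavior, and *chemical perceptrons* [2], which sense the executive species and catalyze their production or degradation. The universal approximation theorem of [1] uses $N$ executive species for a target with $N$ variables, and so does its extension to bifurcations [3]. The same count appears in the theory of centralized networks, where Vakulenko, Morozov and Radulescu [4] realize $N$-dimensional vector fields with $N$ hubs and many satellites.

In these constructions the count cannot be lowered, because the auxiliary species are eliminated as functions of the hubs. With one hub this leaves a scalar autonomous equation, whose solutions are monotone. It is therefore natural to ask: *which dynamics can an RNCRN display if it has only one executive species?* The interaction graph is then a star, every reaction has mass-action kinetics, and all communication passes through one concentration.

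Several results show that a star, or a single node, can be expressive when more freedom is available. Diffusively coupled star networks can be chaotic when their nodes are multi-dimensional [5]. A fixed circuit can be made universal by a freely chosen nonlinear feedback [6]. One node can emulate a network if it has delayed connections that are modulated in time [7], or if it is run as a discrete autoregression [8]. Scalar delay equations realize prescribed amplitude equations near a multiple Hopf bifurcation when their nonlinearity can be chosen [9]. An RNCRN has no delays, no external modulation and no free functions.

In this paper, we prove that one executive species is nevertheless enough for arbitrary dynamics. This lowers the number of hubs in [1, 3] from $N$ to one, while multiplying the size of the network by at most an absolute constant. The proof stores each variable in the intensity of an oscillation with its own frequency. The idea of addressing pairs of oscillators in a shared medium through their frequency differences is due to Hoppensteadt and Izhikevich [10], who supply these frequencies by external forcing. Here the network generates them itself. The other tools are classical: singular perturbations [11], averaging [12] and pole placement [13].

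Section 2 recalls RNCRNs and defines the notion of approximation. Section 3 describes the main result, which is stated formally and proved in Appendix A. Section 4 gives consequences, with the statement on chaos proved in Appendix B. Appendix C treats feedback signs and initial conditions, and Section 5 discusses limitations.

## 2 Background theory

We write $D=\mathrm d/\mathrm dt$, denote the open positive orthant by $\mathbb R^N_>$, and use Euclidean norms. A matrix or polynomial is *Hurwitz* if all its eigenvalues or roots have negative real parts.

### 2.1 Recurrent neural chemical reaction networks (RNCRNs)

The single-layer RNCRN of [1], with $N$ executive species and $M_0$ perceptrons, has the reaction-rate equations

$$
\dot x_i=\beta_i+x_i\sum_{j=1}^{M_0}\alpha_{i,j}y_j,\qquad
\mu\dot y_j=\gamma+\Big(\theta_j+\sum_{i=1}^N\omega_{j,i}x_i\Big)y_j-y_j^2. \tag{1}
$$

Here $\beta_i\ge0$ and $\gamma,\mu>0$, and the other coefficients are real. Each term is the rate of one reaction with at most two reactants. Setting $\mu=0$ gives the *reduced system*

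$$
\dot x_i=\beta_i+x_i\sum_{j=1}^{M_0}\alpha_{i,j}\,\sigma_\gamma\Big(\theta_j+\sum_{k=1}^N\omega_{j,k}x_k\Big),\qquad
\sigma_\gamma(u)=\frac{u+\sqrt{u^2+4\gamma}}2. \tag{2}
$$

We use one result from [1], Theorem A.1(i): on a compact box in $\mathbb R^N_>$, every Lipschitz vector field is a uniform limit of vector fields of the form (2).

**Size.** A system of ordinary differential equations (ODEs) is *quadratic* if its right-hand sides are polynomials of degree at most two. Its *size* is the number of variables plus the total number of nonzero terms. All mass-action networks with at most two reactants per reaction are quadratic.

### 2.2 Target systems and their execution

Fix a target system

$$
\dot{\bar{\mathbf x}}=\mathbf f(\bar{\mathbf x}),\qquad \bar{\mathbf x}\in\mathbb R^N_>, \tag{3}
$$

with $\mathbf f$ locally Lipschitz. Denote its flow by $\varphi_t$, and the first component of the flow by $\varphi^1_t$. Fix $T>0$ and a compact set $\mathbb K\subset\mathbb R^N_>$ of initial conditions whose solutions exist in $\mathbb R^N_>$ on $[0,T]$. We call $\mathbb K$ *trapping* if $\varphi_T(\mathbb K)\subset\operatorname{int}\mathbb K$. Tolerances $\varepsilon>0$ are always taken smaller than the minimum of $\varphi^1_t(\mathbf a)$ over $\mathbf a\in\mathbb K$ and $t\in[0,T]$.

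Consider a second system of smooth ODEs, with state $\mathbf w$ and flow $\Phi_t$. Equip it with a continuous scalar *output* $h(\mathbf w)$ and a continuous *decoder* $\pi(\mathbf w)\in\mathbb R^N$. We say that it *executes the target with tolerance $\varepsilon$* if there is a compact set $\mathbb W$, from which solutions exist on $[0,T]$, with the following properties.

- **(E1) Encoding.** We have $\pi(\mathbb W)=\mathbb K$. There is a continuous map $\iota:\mathbb K\to\mathbb W$ with $\pi\circ\iota=\mathrm{id}$ and $\iota(\operatorname{int}\mathbb K)\subset\operatorname{int}\mathbb W$.
- **(E2) Accuracy.** For all $\mathbf w\in\mathbb W$ and $t\in[0,T]$,
$$
|h(\Phi_t\mathbf w)-\varphi^1_t(\pi\mathbf w)|<\varepsilon,\qquad|\pi(\Phi_t\mathbf w)-\varphi_t(\pi\mathbf w)|<\varepsilon .
$$
- **(E3) Persistence.** If $\mathbb K$ is trapping, then $\Phi_T(\mathbb W)\subset\operatorname{int}\mathbb W$.

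Thus one system has to serve all the initial conditions in $\mathbb K$. When $\mathbb K$ is trapping, (E2) applies afresh on every interval $[kT,(k+1)T]$, so the system keeps obeying the target equations indefinitely.

## 3 RNCRNs with one executive species

We call (1) with a single executive species a *star RNCRN*. Its equations are

$$
\dot x=\beta+x\sum_{j=1}^M\alpha_jy_j,\qquad
\mu\dot y_j=\gamma+(\theta_j+\omega_jx)y_j-y_j^2,\quad j=1,\dots,M, \tag{4}
$$

and its output is always the concentration $x$.

**Main result: Universal approximation.** *For any fixed $\beta\ge0$ and $\gamma,\mu>0$, every target (3) is executed, with any tolerance, by a star RNCRN. If the target is quadratic of size $n_0$, then $400n_0$ perceptrons suffice, whatever $\varepsilon$, $T$ and $\mathbb K$ are.*

The proof has two parts, which meet at the scalar equation

$$
P(D)\,x=\dot x^2, \tag{5}
$$

where $P$ is a real polynomial.

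Firstly, we choose $P$ so that (5) executes the target. The relevant solutions consist of a slowly varying mean and small, rapid oscillations, called *carriers*. Squaring produces the sums and differences of the carrier frequencies. The values of $P$ at these frequencies independently set the effect of each carrier on the growth of each other carrier. Squaring also produces a non-oscillating term, through which the carrier intensities determine the mean.

Secondly, we build (5) from perceptrons. A weakly coupled perceptron acts as a linear filter of $x$, and feedback from a bank of such filters creates $P(D)$. Two perceptrons with opposite weights act together as a quadratic filter, and four such pairs compute $\dot x^2$.

There is no conflict with the one-dimensional reduction (2), which lets $\mu\to0$ with the other coefficients fixed. In our networks the $\alpha_j$ are so large that the small lags of the perceptrons behind $x$ govern the dynamics.

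**Both feedback signs are needed.** The loop through the $j$th perceptron has the sign of $\alpha_j\omega_j$. If all loops are positive, or all are negative, then every solution confined to a compact subset of the positive orthant converges to an equilibrium (Proposition C.1). Arbitrary dynamics therefore arise from joining two such convergent networks at a single species.

## 4 Examples

### 4.1 Multi-stability and oscillations

Let $\mathbb K$ be trapping, and let it contain finitely many disjoint trapping sets $\mathbb K_l$, for example neighborhoods of stable equilibria or limit cycles. For small $\varepsilon$, properties (E1)–(E3) show that the sets $\mathbb W\cap\pi^{-1}(\mathbb K_l)$ are nonempty, disjoint, and mapped into their interiors by $\Phi_T$. The star RNCRN thus has a separate attractor for each $\mathbb K_l$. This holds even if the ranges of $\bar x_1$ on the target attractors overlap.

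### 4.2 Chaos

Translate the Lorenz system [14] so that a trapping ellipsoid lies in the positive orthant, using the same shift for all three variables. The result is quadratic with at most twelve terms. Hence a star RNCRN with at most $6000$ perceptrons executes it with any prescribed tolerance. Improving the accuracy requires new rate coefficients but no new species.

Approximation over finite times does not by itself imply chaos. Theorem B.1 closes this gap: if $\varepsilon$ is small, then *every* orbit in a given hyperbolic set of the target is followed *for all positive time* by a solution of the star RNCRN, up to a small change of speed. In particular, one network displays all the itineraries of a prescribed horseshoe or hyperbolic attractor, in any dimension.

### 4.3 Deep RNCRNs

Dack et al. also define multi-layer RNCRNs, and ask whether depth improves their approximation abilities [1]. For feed-forward networks, depth can save an exponential factor in size [15].

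A multi-layer RNCRN is a quadratic system, and its size $n_0$ is at most its number of species plus its number of reactions. It is therefore executed, with any tolerance, by a single-layer star RNCRN with at most $400n_0$ perceptrons and $2000n_0+1$ reactions. One chosen species is displayed by $x$, and the others are given by the decoder. In this sense, when rate coefficients are unrestricted, depth saves at most a constant factor.

## 5 Discussion

We have shown that the number of executive species does not bound the dimension of the dynamics that an RNCRN can approximate. One concentration can carry all the interactions of a bimolecular network, using a bounded number of perceptrons per interaction.

The result is an existence theorem, and it has three limitations. Firstly, the construction uses a long hierarchy of scales. Although $\mu$ is arbitrary, the $|\theta_j|$ and $|\alpha_j|$ are large, and we make no claim of experimental feasibility.

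Secondly, the initial perceptron concentrations matter, unlike in [1]. Some dependence is unavoidable, since $x(0)$ cannot continuously encode $N>1$ numbers. The set $\mathbb W$ is thin, however, and we do not prove that it attracts all solutions. For trapping $\mathbb K$, it can be reached from arbitrary perceptron concentrations by temporarily controlling $x$ alone (Proposition C.2).

Thirdly, the carriers have phases, which the decoder ignores. A target equilibrium therefore appears as a nearly constant concentration with a small ripple. We do not obtain a topological equivalence with the target, as [4] does using $N$ hubs. Whether one hub permits such an equivalence, or global attraction, remains open.

## A Appendix: Universal approximation theorem for star RNCRNs

**Theorem A.1 (Universal approximation with one executive species).** *Fix a target (3), with $\mathbb K$, $T$ and $\varepsilon$ as in Section 2.2, and fix any $\beta\ge0$ and $\gamma,\mu>0$. There exist $M$ and $\boldsymbol\alpha,\boldsymbol\theta,\boldsymbol\omega\in\mathbb R^M$ such that (4), with output $x$, executes the target with tolerance $\varepsilon$. The set $\mathbb W$ lies in $\mathbb R^{1+M}_>$, and each component of $\pi$ is the squared modulus of a complex affine function of $\mathbf y$. The conclusion persists under small changes of all rate coefficients. Moreover:*

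**(i) Quadratic targets.** *If (3) is quadratic of size $n_0$, one can take $M\le400n_0$.*

**(ii) General targets.** *For some $M_0\ge1$, a reduced system (2) executes the target with $\mathbb W=\mathbb K$, $\pi=\mathrm{id}$ and $h=x_1$. For any such $M_0$, one can take $M\le3200NM_0$.*

The proof constructs a finite chain of systems, each of which executes the target with the same tolerance $\varepsilon$. For each system in the chain, $\mathbb O$ denotes the compact set $\{\Phi_t\mathbf w:\mathbf w\in\mathbb W,\ 0\le t\le T\}$.

### A.1 Adding fast variables

Most links in the chain use the following uniform version of Tikhonov's theorem.

**Lemma A.2.** *Suppose that $\dot{\mathbf w}=F_0(\mathbf w)$ executes the target, with output $h_0$. Consider*

$$
\dot{\mathbf w}=F(\mathbf w,\mathbf z,\delta),\qquad\delta\dot{\mathbf z}=Z(\mathbf w,\mathbf z,\delta),
$$

*with output $h(\mathbf w,\mathbf z,\delta)$. Let $\mathbf z^*(\mathbf w)$ be smooth near $\mathbb O$. Assume that, near its graph and for small $\delta\ge0$, the maps $F,Z,h$ are jointly continuous and $F,Z$ are smooth in $(\mathbf w,\mathbf z)$. Assume also that at the points $(\mathbf w,\mathbf z^*(\mathbf w),0)$ we have $F=F_0$, $h=h_0$ and $Z=0$, and that $J=\partial_{\mathbf z}Z$ is Hurwitz there.*

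*Then, for all small $\rho>0$ and all $\delta>0$ small enough in terms of $\rho$, the new system executes the target, with decoder $\pi(\mathbf w)$ and*

$$
\mathbb W'=\{(\mathbf w,\mathbf z):\mathbf w\in\mathbb W,\ |\mathbf z-\mathbf z^*(\mathbf w)|\le\rho\}.
$$

*Execution also survives, with the same $\mathbb W$ and $\pi$, any change of the vector field and output that is uniformly small enough near $\mathbb O$.*

*Proof.* Property (E1) holds with the encoder $(\iota,\mathbf z^*\circ\iota)$. Put $\mathbf e=\mathbf z-\mathbf z^*(\mathbf w)$. Let $\Sigma(\mathbf w)$ be the smooth positive definite solution of $J^\top\Sigma+\Sigma J=-\mathrm{Id}$, and put $V=\mathbf e^\top\Sigma\mathbf e$. For $\mathbf w$ in a small compact neighborhood of $\mathbb O$,

$$
\delta\dot{\mathbf e}=J\mathbf e+O(|\mathbf e|^2)+o(1),
$$

where $o(1)$ is uniform as $\delta\to0$. Hence there are $c,\rho_0>0$ such that $\delta\dot V\le-2cV+o(1)$ when also $|\mathbf e|\le\rho_0$. While a solution from $\mathbb W'$ remains in this region,

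$$
|\mathbf e(t)|\le C\rho\, e^{-ct/\delta}+o(1).
$$

The time integral of $|\dot{\mathbf w}-F_0(\mathbf w)|$ is therefore $o(1)$, and Gronwall's inequality gives $\mathbf w(t)=\Phi_t(\mathbf w(0))+o(1)$. If $C\rho<\rho_0$ and $\delta$ is small, these estimates prevent the solution from leaving the region before time $T$.

By compactness, (E2) and (E3) hold for the original system with a positive margin. Choosing first $\rho$ and then $\delta$ small gives (E2) for the new system. Since $\mathbf e(T)=o(1)$, it also gives (E3). The last assertion is the same argument without $\mathbf z$. ∎

Below, each use of the lemma introduces a new small parameter, usually again called $\delta$. It is chosen after all earlier parameters have been fixed. We use invertible changes of coordinates freely.

### A.2 From the target to a scalar equation

**Proposition A.3.** *Suppose that a quadratic system $\dot x_i=G_i(\mathbf x)$ of size $n_0$, on a positive orthant, executes the target with decoder $(x_1,\dots,x_N)$ and output $x_1$. Then so does (5), with output $x$, for a real polynomial $P$ of degree $n$ with $15\le n\le380n_0+5$. Each component of its decoder is the squared modulus of a complex linear function of $(x,\dot x,\dots,x^{(n-1)})$.*

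*Proof.* **Step 1: Intensity equations.** Choose $c$ such that $c+G_i/x_i>0$ on $\mathbb O$ for all $i$, and consider

$$
\dot x_i=x_i(u_i-c),\qquad\delta\dot u_i=u_i\,\big[G_i(\mathbf x)+cx_i-x_iu_i\big].
$$

The fast equilibrium $u_i=c+G_i/x_i$ has eigenvalues $-x_iu_i<0$, so Lemma A.2 applies.

The square brackets contain at most $n_0$ products of two variables. Write each product as $ab=\frac14(a+b)^2-\frac14(a-b)^2$. For each resulting square $\ell^2$, choose $c'>\max_{\mathbb O}|\ell|$, replace $\ell^2$ by $q-1$, and adjoin two variables with a new small parameter:

$$
\delta\dot p=p\,\big[(p-c')^2+1-q-2c'(p-c'-\ell)\big],\qquad\delta\dot q=q\,\big[p-c'-\ell\big].
$$

The positive fast equilibrium is $p=c'+\ell$, $q=1+\ell^2$. Its Jacobian has trace $2p(\ell-c')<0$ and determinant $pq>0$, so Lemma A.2 applies again.

Rename all variables as $I_1,\dots,I_m$, with $I_i=x_i$ for $i\le N$. They are positive on $\mathbb O$, and they satisfy

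$$
\dot I_k=I_k\Big(r_k+\sum_lA_{kl}I_l+B_kI_k^2\Big),\qquad r_k,A_{kl}\in\mathbb R,\quad B_k\ge0. \tag{6}
$$

There are at most $2n_0$ squares, so $m\le6n_0$. Call a pair of distinct indices $\{k,l\}$ *linked* if $A_{kl}\ne0$ or $A_{lk}\neq0$. The linear terms in the equations for $x_i,u_i$ account for at most $n_0$ linked pairs. Each square adds at most six: four with the variables in $\ell$, one between $p$ and $q$, and one with the variable that uses $q$. Hence at most $13n_0$ pairs are linked.

Finally, multiply $I_2,\dots,I_m$ by a small positive constant. This preserves the form (6), and allows us to change the output from $I_1$ to $\sum_kI_k$. Each $\pi_i$ is now a positive multiple of $I_i$.

**Step 2: Complex amplitudes.** For $\psi_k\in\mathbb C\setminus\{0\}$, consider

$$
\delta^2\ddot\psi_k+2\dot\psi_k-r_k\psi_k=\psi_k\Big(\sum_lA_{kl}|\psi_l|^2+\frac{2\mathrm i\sqrt{B_k}}{\delta}|\psi_k|^2\Big).
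$$

Define $I_k=|\psi_k|^2$ and $z_k=\dot\psi_k/\psi_k-\mathrm i\sqrt{B_k}\,I_k/\delta$. Then $\dot I_k=2I_k\operatorname{Re}z_k$, and

$$
\delta^2\dot z_k=-2z_k+r_k+\sum_lA_{kl}I_l+B_kI_k^2-2\mathrm i\delta\sqrt{B_k}\,I_k(z_k+\operatorname{Re}z_k)-\delta^2z_k^2 .
$$

The equations for $(I,z)$ are closed, and reduce to (6) at $\delta=0$. Lemma A.2 applies, with small parameter $\delta^2$.

Restore the phases $\arg\psi_k$ by taking the product of $\mathbb W$ with the whole $m$-torus, and encode with all phases zero. After multiplication by $\mathrm i$, the equations read

$$
L_k(D)\psi_k=\psi_k\sum_lC_{kl}|\psi_l|^2. \tag{7}
$$

Each $L_k$ is a complex polynomial of degree two, and $C_{kl}=\mathrm iA_{kl}$ is purely imaginary for $k\ne l$. This system executes the target with output $\sum_k|\psi_k|^2$. Both $\mathbb W$ and $\pi$ are invariant under rotations of the phases.

**Step 3: Frequency bands.** Write $[\,\cdot\,]_\nu$ for the coefficient of $e^{\mathrm i\nu\phi}$ in a trigonometric polynomial. Put $\nu_k=5^k$ and

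$$
\psi(\phi)=\sum_k\big(\psi_ke^{\mathrm i\nu_k\phi}+\bar\psi_ke^{-\mathrm i\nu_k\phi}\big).
$$

Expansions in base five with digits $-2,\dots,2$ are unique. Hence, for $k\neq l$,

$$
[\psi^2]_{2\nu_k}=\psi_k^2,\qquad[\psi^2]_{\nu_k+\nu_l}=2\psi_k\psi_l,\qquad[\psi^2]_{\nu_k-\nu_l}=2\psi_k\bar\psi_l,\qquad[\psi^2]_0=2\sum_k|\psi_k|^2 .
$$

Define gains by

$$
g_{2\nu_k}=C_{kk},\qquad g_{\nu_k\pm\nu_l}=\tfrac14(C_{kl}\pm C_{lk})\quad(k\ne l),\qquad g_{-\nu}=\bar g_\nu,
$$

and let $g_\nu=0$ at all other frequencies, including $\nu=0$. The two prescriptions for $g_{\nu_l-\nu_k}$ agree because $C_{kl}$ and $C_{lk}$ are purely imaginary.

Let $\eta(\phi)=\sum_{g_\nu\ne0}\eta_\nu e^{\mathrm i\nu\phi}$ with $\eta_{-\nu}=\bar\eta_\nu$, let $X_0$ be real, and put $E(s)=(1+s)(1+2s)$. Consider

$$
\begin{aligned}
L_k(D)\psi_k&=[\psi\eta]_{\nu_k},\\
E(\delta D)\eta_\nu&=g_\nu[\psi^2+\delta^2\eta^2]_\nu,\\
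E(\delta D)X_0&=\tfrac12[\psi^2+\delta^2\eta^2]_0,
\end{aligned}\tag{8}
$$

with output $X_0$. The fast variables are $\eta_\nu,\delta\dot\eta_\nu,X_0,\delta\dot X_0$, and their eigenvalues are $-1$ and $-\frac12$. At the fast equilibrium, $\eta_\nu=g_\nu[\psi^2]_\nu$ and $X_0=\sum_k|\psi_k|^2$. There,

$$
[\psi\eta]_{\nu_k}=g_{2\nu_k}|\psi_k|^2\psi_k+\sum_{l\ne k}2(g_{\nu_k+\nu_l}+g_{\nu_k-\nu_l})|\psi_l|^2\psi_k=\psi_k\sum_lC_{kl}|\psi_l|^2 .
$$

Thus (8) reduces to (7), and it executes the target by Lemma A.2.

Let $S$ consist of $0$, the numbers $\pm\nu_k$, and the frequencies with $g_\nu\ne0$. It has at most $2m+26n_0$ positive elements, so $3\le|S|\le76n_0+1$.

Put $\xi=\psi+\delta\eta$. Since $\psi$ has odd frequencies and $\eta$ has even ones, each right-hand side in (8) is a nonzero constant times the corresponding coefficient of $\xi^2$. For $\nu\in S\setminus\{0\}$, set $X_\nu=\delta'[\xi]_\nu/(\mathrm i\nu)$, where $\delta'>0$. Then $X(\phi)=\sum_{\nu\in S}X_\nu e^{\mathrm i\nu\phi}$ satisfies $\partial_\phi X=\delta'\xi$, and (8) becomes

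$$
H_\nu(D)X_\nu=\big[(\partial_\phi X)^2\big]_\nu,\qquad\nu\in S. \tag{9}
$$

Each $H_\nu$ has degree two, $H_{-\nu}$ and $H_\nu$ have conjugate coefficients, and $H_0$ has a positive leading coefficient. For small $\delta'$, we may change the output from $X_0$ to $\sum_\nu X_\nu=X_0+O(\delta')$.

Let $\mathcal R_\phi$ multiply each $(X_\nu,\dot X_\nu)$ by $e^{\mathrm i\nu\phi}$. These rotations commute with the flow of (9) and preserve $\pi$. They also preserve $\mathbb W$, because they act isometrically on the fast variables of (8) and commute with the map $\mathbf z^*$.

**Step 4: Merging the bands.** Let $\ell_\nu$ be the leading coefficient of $H_\nu$, and put

$$
\Delta_\nu=\prod_{\nu'\in S\setminus\{\nu\}}(\mathrm i\nu-\mathrm i\nu').
$$

Then $\Delta_{-\nu}=\bar\Delta_\nu$ and $\Delta_0>0$. Every nonzero complex number has a cube root with positive real part. We can therefore choose $e_\nu$ with $e_\nu^3=\ell_\nu/\Delta_\nu^5$, $\operatorname{Re}e_\nu>0$ and $e_{-\nu}=\bar e_\nu$. The polynomial

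$$
\delta^{-3}\prod_{\nu\in S}(s-\mathrm i\nu+\delta e_\nu)^3
$$

is real and Hurwitz, and its value at $\mathrm i\nu$ tends to $\ell_\nu/\Delta_\nu^2$ as $\delta\to0$. Fix a small $\delta$, separate the roots slightly, and adjust the $H_\nu$ slightly, as Lemma A.2 permits. We obtain a real Hurwitz polynomial $R$ of degree $3|S|$, with simple roots, such that

$$
R(\mathrm i\nu)\Delta_\nu^2=\ell_\nu\qquad\text{for all }\nu\in S.
$$

We may also assume that each $H_\nu$ has two distinct roots.

For large $\Omega$, define

$$
P(s)=\Omega^{4-2|S|}R(s/\Omega)\prod_{\nu\in S}\ell_\nu^{-1}H_\nu(s-\mathrm i\nu\Omega).
$$

This real polynomial has degree $n=5|S|$ and simple roots. By the choice of $R$, we have $\Omega^{-2}P(\mathrm i\nu\Omega+s)=H_\nu(s)+O(\Omega^{-1})$, locally uniformly in $s\in\mathbb C$. For a root $p$ of $P$, put $c_p=\Omega^2/P'(p)$. There are two kinds of roots:

- If $p=\mathrm i\nu\Omega+\lambda$ with $H_\nu(\lambda)=0$, then $c_p=1/H_\nu'(\lambda)+O(\Omega^{-1})$.
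- If $p=\Omega r$ with $R(r)=0$, then $|P'(p)|$ is of order $\Omega^3$, and $c_p=O(\Omega^{-1})$.

On the state space of (5), use the linear coordinates

$$
u_p=\frac{1}{P'(p)}\,\frac{P(D)}{D-p}\,x,\qquad u_{\bar p}=\bar u_p .
$$

By Lagrange interpolation, $x=\sum_pu_p$ and $\dot x=\sum_ppu_p$. Equation (5) becomes

$$
\dot u_p=pu_p+c_p(\dot x/\Omega)^2. \tag{10}
$$

The same change of coordinates, applied to each $H_\nu$, turns (9) into

$$
\dot U_{\nu,\lambda}=\lambda U_{\nu,\lambda}+\frac{[(\partial_\phi X)^2]_\nu}{H'_\nu(\lambda)},\qquad X_\nu=\sum_\lambda U_{\nu,\lambda}. \tag{11}
$$

Let $\Phi_t,\mathbb W,\mathbb O,\pi,h$ refer to (11). Split $u=(u',u'')$ according to the two kinds of roots, and regard $u'$ as a state of (11). For (10), take the set $\mathbb W\times\{|u''|\le\rho\}$ with $\rho<1$, the decoder $\pi(u')$, and the encoder $(\iota,0)$. These satisfy (E1).

Along a solution of (10) from this set, put $U(t)=\mathcal R_{-\Omega t}\,u'(t)$, and form $X$ from $U$ as in (11). While $U$ stays in a fixed compact neighborhood of $\mathbb O$ and $|u''|\le1$, we have

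$$
\dot x/\Omega=\partial_\phi X(\Omega t)+O(|u''|+\Omega^{-1}).
$$

This quantity is bounded. Hence (10) gives $|u''(t)|\le\rho e^{-c\Omega t}+O(\Omega^{-2})$ for some $c>0$, and

$$
\dot U_{\nu,\lambda}=\lambda U_{\nu,\lambda}+\frac{e^{-\mathrm i\nu\Omega t}\,(\partial_\phi X(\Omega t))^2}{H_\nu'(\lambda)}+O(|u''|+\Omega^{-1}).
$$

The remainder has time integral $O(\Omega^{-1})$. The other terms differ from the right-hand side of (11) by finitely many expressions $e^{\mathrm ij\Omega t}\mathcal Q_j(U)$, where $j\ne0$ is an integer and $\mathcal Q_j$ is a quadratic form. Since $\dot U$ is bounded, integration by parts shows that their time integrals are also $O(\Omega^{-1})$.

Gronwall's inequality now gives $U(t)=\Phi_t(u'(0))+O(\Omega^{-1})$. For large $\Omega$, the solution therefore stays in the assumed region up to time $T$, and

$$
u'(t)=\Phi_t\big(\mathcal R_{\Omega t}\,u'(0)\big)+O(\Omega^{-1}),\qquad x(t)=h(u'(t))+O(\rho+\Omega^{-2}),
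$$

uniformly in the initial state. The point $\mathcal R_{\Omega t}u'(0)$ lies in $\mathbb W$ and has the same image under $\pi$ as $u'(0)$. Also, $u''(T)\to0$ as $\Omega\to\infty$. Thus (E2) and (E3) hold when $\rho$ is small and $\Omega$ is large.

Each $\pi_i$ is a positive multiple of $|\psi_i|^2$, and $\psi_i$ is linear in $u'$. This gives the stated form of the decoder. ∎

### A.3 From the scalar equation to perceptrons

**Proposition A.4.** *Suppose that (5), with $n=\deg P\ge6$ and output $x$, executes the target. Then, for any $\beta\ge0$ and $\gamma,\mu>0$, so does a star RNCRN with $n+10$ perceptrons. Its set $\mathbb W$ lies in the positive orthant, and its decoder is the old one composed with an affine function of $\mathbf y$.*

*Proof.* **Step 1: Filters.** Consider $n$ *linear filters* of a signal $x$,

$$
\tau_j\dot v_j=x-v_j,\qquad\tau_j=j\delta,\qquad j=1,\dots,n, \tag{12}
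$$

and four *quadratic filters*,

$$
\tau_j\dot v_j=x-v_j,\qquad\tau_j\dot q_j=xv_j-\kappa_jv_j^2-q_j,\qquad j=n+1,\dots,n+4. \tag{13}
$$

In (13), take $\tau_j=\delta,2\delta,\delta,2\delta$, and

$$
\kappa_j=\tfrac12\Big(1\pm\sqrt{1-4\gamma\tau_j^2/\mu^2}\Big) \tag{14}
$$

with the signs $-,-,+,+$, respectively. We take $\delta$ so small that every $\tau_j$ is below $\mu/(2\sqrt\gamma)$. We shall close the system by a linear feedback $x=h(\mathbf v,\mathbf q)$, which is also its output.

Write $P(s)=\sum_kP_ks^k$ and $Q(s)=\prod_{j=1}^n(1+js)=\sum_kQ_ks^k$. The polynomials $Q(\delta s)/(1+j\delta s)$ form a basis of the polynomials of degree less than $n$. Define coordinates $\zeta_0,\dots,\zeta_{n-1}$ by letting $v_j$ be the $j$th basis polynomial with each $s^k$ replaced by $\zeta_k$. Then (12) is equivalent to

$$
\dot\zeta_k=\zeta_{k+1}\quad(0\le k<n),\qquad x=\sum_{k=0}^nQ_k\delta^k\zeta_k, \tag{15}
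$$

where the last equation defines $\zeta_n$. For constants $d_j$ to be chosen, impose

$$
\sum_{k=0}^nP_k\zeta_k=\delta^{-2}\sum_{j>n}d_jq_j. \tag{16}
$$

Solving (16) for $\zeta_n$ and substituting in (15) defines the linear function $h$.

Put $\chi=\zeta_0+Q_1\delta\zeta_1+Q_2\delta^2\zeta_2$. Since $n\ge6$, its first three time derivatives are linear functions of $\zeta_0,\dots,\zeta_{n-1}$. For $j>n$, introduce coordinates $\tilde v_j,\tilde q_j$ by

$$
\begin{aligned}
v_j&=\chi-\tau_j\dot\chi+\tau_j^2\ddot\chi+\delta^2\tilde v_j,\\
q_j&=(1-\kappa_j)\chi^2-\tau_j(3-4\kappa_j)\chi\dot\chi+\tau_j^2\big[(4-6\kappa_j)\chi\ddot\chi+(3-5\kappa_j)\dot\chi^2\big]+\delta^2\tilde q_j .
\end{aligned}
$$

As $\delta\to0$, the coefficients of $\chi^2$, $\delta\chi\dot\chi$, $\delta^2\chi\ddot\chi$ and $\delta^2\dot\chi^2$ in the four $q_j$ tend to the rows of

$$
\begin{pmatrix}1&-3&4&3\\1&-6&16&12\\0&1&-2&-2\\0&2&-8&-8\end{pmatrix},
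$$

whose determinant is $12$. We can therefore choose $d_j=d_j(\delta)$, continuous at $\delta=0$, so that (16) reads exactly

$$
P(D)\zeta_0=\dot\chi^2+\sum_{j>n}d_j\tilde q_j. \tag{17}
$$

In the new coordinates, $\zeta_n$ is thus locally bounded uniformly in $\delta$, and (15) gives $x=\chi+O(\delta^3)$.

We now substitute into (13). Apart from the terms containing $\tilde v_j$ or $\tilde q_j$, both $q_j+\tau_j\dot q_j$ and $xv_j-\kappa_jv_j^2$ equal

$$
(1-\kappa_j)\chi^2-\tau_j(1-2\kappa_j)\chi\dot\chi+\tau_j^2\big[(1-2\kappa_j)\chi\ddot\chi-\kappa_j\dot\chi^2\big]+O(\delta^3).
$$

Likewise, $(1+\tau_jD)(\chi-\tau_j\dot\chi+\tau_j^2\ddot\chi)=\chi+O(\delta^3)$. Dividing by $\delta^2$ gives

$$
\tau_j\dot{\tilde v}_j=-\tilde v_j+O(\delta),\qquad\tau_j\dot{\tilde q}_j=-\tilde q_j+(1-2\kappa_j)\chi\tilde v_j+O(\delta). \tag{18}
$$

The remainders are polynomials in the new coordinates, with coefficients that are continuous in $\delta$ and vanish at $\delta=0$. The fast equilibrium of (18) is zero, and its Jacobian is triangular and Hurwitz. At this equilibrium and $\delta=0$, equation (17) is $P(D)\zeta_0=\dot\zeta_0^2$, and the output is $\zeta_0$. By Lemma A.2, the closed filter system executes the target.

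**Step 2: The executive species.** By (E2) and the convention on $\varepsilon$, we have $h>0$ on $\mathbb O$. Make $x$ a state variable, and the output, by replacing $x=h$ with

$$
\delta'\dot x=\delta'\beta+x\,\big(h(\mathbf v,\mathbf q)-x\big).
$$

The fast equilibrium $x=h$ has eigenvalue $-h<0$, so Lemma A.2 applies.

Fix $\delta'$. Replace the $x$ inside the parentheses by $v_0$, where $\tau_0\dot v_0=x-v_0$ is one more linear filter. Lemma A.2 applies for small $\tau_0$, which we also take below $\mu/(2\sqrt\gamma)$. The executive equation is now

$$
\dot x=\beta+x\,\mathcal L(\mathbf v,\mathbf q),\qquad\mathcal L\text{ linear}. \tag{19}
$$

**Step 3: Perceptrons.** Define $\kappa_j$ for the linear filters by (14), with the plus sign. For every filter, put

$$
\lambda_j=\mu/\tau_j,\qquad\theta_j=(2\kappa_j-1)\lambda_j .
$$

Then $\theta_j^2+4\gamma=\lambda_j^2$ and $\sigma_\gamma(\theta_j)=\kappa_j\lambda_j>0$. Let $\omega>0$ be small, and drop the index $j$.

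Replace each linear filter by a perceptron with bias $\theta$ and weight $\omega$. In the coordinate $v$ given by $y=\kappa(\lambda+\omega v)$, its equation is exactly

$$
\tau\dot v=x-v+\omega\,(xv-\kappa v^2)/\lambda .
$$

Replace each quadratic filter by two perceptrons with bias $\theta$ and weights $\pm\omega$. In the coordinates $v,q$ given by $y^\pm=\kappa(\lambda\pm\omega v+\omega^2q/\lambda)$, their equations are exactly

$$
\tau\dot v=x-v+\omega^2(x-2\kappa v)q/\lambda^2,\qquad\tau\dot q=xv-\kappa v^2-q-\omega^2\kappa q^2/\lambda^2 .
$$

For small $\omega$, these are small perturbations of the filter equations. The system therefore still executes the target, and all concentrations are positive on $\mathbb W$.

The function $\mathcal L$ in (19) is affine in the perceptron concentrations, say $\mathcal L=\alpha_*+\sum_j\alpha_jy_j$. To supply the constant, add a last perceptron with $\mu\dot y_*=\gamma-y_*^2$, and replace $\alpha_*$ by $\alpha_*y_*/\sqrt\gamma$. The flow of $y_*$ maps a small interval centered at $\sqrt\gamma$ into its interior. By continuous dependence, the product of $\mathbb W$ with a sufficiently short such interval satisfies (E1)–(E3).

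The result has the form (4), with $(n+1)+8+1=n+10$ perceptrons. Its decoder depends only on $\zeta_0,\dots,\zeta_{n-1}$, which are affine in $\mathbf y$. ∎

### A.4 Proof of Theorem A.1

**(i) Quadratic targets.** The target executes itself, with $\mathbb W=\mathbb K$. Propositions A.3 and A.4 give a star RNCRN with $M\le380n_0+15\le400n_0$.

**(ii) General targets.** Approximate $\mathbf f$ by a vector field (2), uniformly on a box that contains a neighborhood of the target solutions from $\mathbb K$ up to time $T$. By Gronwall's inequality, a sufficiently good approximation executes the target. This proves that $M_0$ exists.

Given any such reduced system, apply Lemma A.2 to (1), with its speed parameter in the role of $\delta$. The fast eigenvalues have the form $-\sqrt{u^2+4\gamma}$, so the lemma yields a quadratic system on the positive orthant that executes the target. Its size is at most $2N+4M_0+2NM_0\le8NM_0$. Propositions A.3 and A.4 now give $M\le3200NM_0$.

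In both cases, the form of the decoder follows from the two propositions. Persistence under small changes of the rate coefficients is the last assertion of Lemma A.2. ∎

## B Appendix: Hyperbolic orbits

The following statement is a form of inverse shadowing [16]. We prove it directly by the retraction method of Ważewski [17].

**Theorem B.1 (Approximation for all time).** *Let $\mathbf f$ be $C^2$, let $\mathbb K$ be trapping, and let $\Lambda\subset\operatorname{int}\mathbb K$ be a compact hyperbolic invariant set without equilibria. For every $\eta>0$ there is $\varepsilon>0$ such that every star RNCRN executing the target with tolerance $\varepsilon$ has the following property. For each $\mathbf a\in\Lambda$, there are $\mathbf w\in\mathbb W$ and a continuous, piecewise $C^1$ function $s(t)$, with $s(0)=0$ and $|\dot s-1|<\eta$, such that the solution from $\mathbf w$ satisfies*

$$
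|x(t)-\varphi^1_{s(t)}(\mathbf a)|<\eta,\qquad|\pi(\Phi_t\mathbf w)-\varphi_{s(t)}(\mathbf a)|<\eta\qquad\text{for all }t\ge0 .
$$

*Proof.* All constants below depend only on $\mathbf f$, $\mathbb K$, $T$ and $\Lambda$. For $\mathbf b\in\mathbb K$, put $\mathbf b_k=\pi(\Phi_{kT}\,\iota(\mathbf b))\in\mathbb K$, and define

$$
\mathbf c_{\mathbf b}(kT+t)=\varphi_t(\mathbf b_k)+\frac tT\big(\mathbf b_{k+1}-\varphi_T(\mathbf b_k)\big),\qquad0\le t\le T,\quad k=0,1,\dots
$$

This curve starts at $\mathbf b$, is piecewise $C^1$, and depends continuously on $\mathbf b$. By (E2), it satisfies $|\dot{\mathbf c}_{\mathbf b}-\mathbf f(\mathbf c_{\mathbf b})|\le C\varepsilon$. It stays within $2\varepsilon$ of the decoded solution from $\iota(\mathbf b)$, and its first component stays within $2\varepsilon$ of $x(t)$.

Let $\Gamma(s)=\varphi_s(\mathbf a)$. For solutions $\xi_1,\xi_2$ of the variational equation along $\Gamma$, define an inner product at $\Gamma(s)$ by $\int_{-\infty}^s\xi_1\cdot\xi_2$ on the unstable bundle, and by $\int_s^\infty\xi_1\cdot\xi_2$ on the stable bundle. By hyperbolicity, these are uniformly equivalent to the Euclidean inner product. The Gram–Schmidt process, applied to bases of solutions, gives orthonormal frames $U(s)$ and $V(s)$ of the two bundles. They satisfy

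$$
U'=\nabla\mathbf f(\Gamma)\,U-UA,\qquad V'=\nabla\mathbf f(\Gamma)\,V-VB,
$$

with triangular matrices $A(s)$ and $B(s)$. Differentiating the inner products gives $A+A^\top=U^\top U$ and $B+B^\top=-V^\top V$. Hence $A$ and $B$ are bounded, and their symmetric parts are uniformly positive and negative definite, respectively.

For small $\rho$, the map $\Psi(s,u,v)=\Gamma(s)+U(s)u+V(s)v$ has a uniformly invertible derivative on $\{|u|,|v|<2\rho\}$. On this set,

$$
\mathbf f(\Psi)=\nabla\Psi\cdot(1,Au,Bv)+O(\rho^2).
$$

Take $\varepsilon\le\rho^2$, and let $\mathbf b=\Psi(0,u_0,0)\in\mathbb K$ with $|u_0|\le\rho$. Lift $\mathbf c_{\mathbf b}$ through the local diffeomorphism $\Psi$, starting at $(0,u_0,0)$. While $|u|,|v|<2\rho$, the lift exists, depends continuously on $u_0$, and satisfies

$$
\dot s=1+O(\rho^2),\qquad\dot u=Au+O(\rho^2),\qquad\dot v=Bv+O(\rho^2).
$$

For small $\rho$, it follows that $|v|$ never reaches $\rho$, and that $|u|$ increases strictly whenever $|u|\ge\rho$.

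Suppose that every lift reached $|u|=\rho$. The value of $u$ at the first such time would then define a continuous retraction of the ball $|u_0|\le\rho$ onto its boundary, which is impossible. Hence some lift satisfies $|u|,|v|<\rho$ for all $t\ge0$. If the unstable bundle is zero, this conclusion is immediate. For this lift, $|\mathbf c_{\mathbf b}(t)-\Gamma(s(t))|\le C\rho$. Taking $\mathbf w=\iota(\mathbf b)$, with $\rho$ small in terms of $\eta$, completes the proof. ∎

## C Appendix: Feedback signs and initial conditions

### C.1 Feedback signs

The next proof adapts two classical Lyapunov functions for Lotka–Volterra systems [18].

**Proposition C.1.** *Suppose that the products $\alpha_j\omega_j$ in (4) are all positive or all negative. Then every solution that stays in a compact subset of $\mathbb R_>^{1+M}$ converges to an equilibrium.*

*Proof.* Put $k_j=|\alpha_j/\omega_j|$. Positive equilibria correspond to zeros of the analytic function

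$$
g(x)=\frac\beta x+\sum_j\alpha_j\sigma_\gamma(\theta_j+\omega_jx).
$$

These zeros are isolated, since $g$ is unbounded near zero if $\beta>0$ and strictly monotone if $\beta=0$.

**Positive products.** The function

$$
V=\beta\ln x+x\sum_j\alpha_jy_j+\sum_jk_j\big(\gamma\ln y_j+\theta_jy_j-\tfrac12y_j^2\big)
$$

satisfies $\dot V=\dot x^2/x+\mu\sum_jk_j\dot y_j^2/y_j$. By LaSalle's principle, the limit set consists of equilibria. Since it is connected, it is a single point.

**Negative products.** Let $x_-$ and $x_+$ be the lower and upper limits of $x(t)$. By scalar comparison, all limit points of $y_j(t)$ lie between $\sigma_\gamma(\theta_j+\omega_jx_-)$ and $\sigma_\gamma(\theta_j+\omega_jx_+)$. Every term of $g$ is nonincreasing, so all limit points of $\dot x/x$ lie in $[g(x_+),g(x_-)]$. Since $\ln x$ is bounded, this interval contains zero. Hence there is a positive equilibrium $(x^*,\mathbf y^*)$.

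The function $V=x-x^*\ln x+\mu\sum_jk_j(y_j-y_j^*\ln y_j)$ satisfies

$$
\dot V=-\beta\frac{(x-x^*)^2}{xx^*}-\sum_jk_j\Big(1+\frac\gamma{y_jy_j^*}\Big)(y_j-y_j^*)^2 .
$$

Thus $\mathbf y=\mathbf y^*$ on the limit set. Since this set is invariant and $\omega_j\ne0$, also $x=x^*$ there. ∎

### C.2 Initial conditions

**Proposition C.2.** *Let $\mathbb K$ be trapping, let (4) execute the target with $\mathbb W\subset\mathbb R^{1+M}_>$, and let $(x^0,\mathbf y^0)$ be a solution starting in $\mathbb W$. For every sufficiently large integer $k$, the following holds for all initial concentrations $y_j(0)\ge0$. If $x(t)=x^0(t)$ is imposed on $[0,kT]$, then $(x,\mathbf y)(kT)\in\mathbb W$.*

*Proof.* For $t>0$, put $\ell_j=\ln(y_j/y_j^0)$ and $m_j=(y_jy_j^0)^{1/2}$. Since the two perceptrons receive the same input,

$$
\mu\dot\ell_j=-2\,(m_j+\gamma/m_j)\sinh(\ell_j/2).
$$

As $m_j+\gamma/m_j\ge2\sqrt\gamma$, integration gives

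$$
\tanh(|\ell_j(t)|/4)\le e^{-2\sqrt\gamma\,t/\mu},
$$

whatever the initial concentrations are. The points $(x^0,\mathbf y^0)(kT)$ with $k\ge1$ lie in the compact set $\Phi_T(\mathbb W)\subset\operatorname{int}\mathbb W$. Hence $(x,\mathbf y)(kT)\in\mathbb W$ for all large $k$, uniformly in $\mathbf y(0)$. ∎
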